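\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Rates for Trilevel and Multilevel Optimization using the Proximal-Gradient Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the first-order algorithm of Shafiei, Kungurtsev and Marecek for three nested convex problems. Their main theorem, which asserts four rates of convergence, is false as published. Their corrected version states instead an $\mathcal{O}(1/k)$ rate for the innermost objective. We prove that rate in a few lines, without estimating differences of consecutive iterates. A second short argument recovers the four published rates, with new constants and with the first improved from $\mathcal{O}(k^{-3/2})$ to $\mathcal{O}(k^{-2})$. It requires quadratic growth and, for two of the rates, further hypotheses. Examples show that none of these hypotheses can be removed and that the published constants cannot be kept.
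\end{abstract}

\section{Introduction}

In a hierarchical optimization problem, each objective is minimized over the minimizers of the one below it. Shafiei, Kungurtsev and Marecek \cite{SKM} proposed to treat three convex layers by averaging one gradient-type step for each. This article gives a short proof of the correct form of their main result, \cite[Theorem 29]{SKM}.

Section 1 describes that result and what can be retained of it. Section 2 sets out the assumptions and the algorithm. Section 3 contains the rates and the counterexamples, and Section 4 treats any number of layers.

\subsection{The Problem}

The trilevel problem is
\begin{equation}\label{prob}
\left\{\begin{array}{l}
\min\limits_{x\in X^*}\ \omega(x),\\
X^*=\argmin\limits_{x\in Y^*}\ [\phi_2(x):=f_2(x)+g_2(x)],\\
Y^*=\argmin\limits_{x\in\RR^n}\ [\phi_1(x):=f_1(x)+g_1(x)],
\end{array}\right.
\end{equation}
where all functions are convex, the $f_i$ are smooth, and $\omega$ is smooth and strongly convex. Let $x^*$ be its solution. We also need the solution of the problem without the middle layer,
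\[
\hat x:=\argmin_{x\in Y^*}\ \omega(x).
\]
Note that $\phi_1(\hat x)=\phi_1(x^*)=:\phi_1^*$, that $\omega(\hat x)\le\omega(x^*)$, and that $\hat x=x^*$ exactly when $\hat x\in X^*$.

For the sequences $x^k,y^k,z^k$ defined in Section \ref{sec:alg}, the published theorem asserts that
\begin{align}
\phi_1(z^{k+1})-\phi_1(x^*)&\le \frac{c_1}{(k+1)\sqrt k},\tag{R1}\label{R1}\\
\phi_2(y^{k+1})-\phi_2(x^*)&\le \frac{c_2}{k},\tag{R2}\label{R2}\\
\phi_i(x^k)-\phi_i(x^*)&\le \frac{c_3}{\sqrt k}\qquad(i=1,2),\tag{R3}\label{R3}\\
\omega(x^k)-\omega(x^*)&\le \frac{c_4}{\sqrt k}.\tag{R4}\label{R4}
\end{align}
Its constants are explicit expressions in the step-sizes, the moduli of $\omega$, a bound on $\|x^k-x^*\|$, and the fixed-point residuals of the two upper layers at $x^*$. The statement names no growth condition, but its proof appeals to \cite[Theorem 12]{SKM}, which assumes one.

\emph{This statement is false, with or without the growth condition, so it cannot be proved verbatim.} Its authors have withdrawn these rates in a corrected version \cite{SKMc}, whose Theorem 32 gives the rate $\cO(1/k)$ for $\phi_1$. Table \ref{tab} lists what we prove in Theorem \ref{thm:main}. The first row is the corrected rate. In the other rows, ``growth'' means Assumption \ref{as:growth}, which is weaker than the growth condition of \cite{SKM}.

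\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
Estimate & Hypotheses beyond Assumption \ref{as:standing} & Rate & Examples\\ \hline
$\phi_1(z^{k+1})-\phi_1^*$ & none & $k^{-1}$ & \ref{ex:power}\\
\eqref{R1} & growth & $k^{-2}$ & \ref{ex:power}, \ref{ex:const}\\
\eqref{R2} & growth, $\hat x=x^*$ & $k^{-1}$ & \ref{ex:middle}\\
\eqref{R3}, $i=1$ & growth, $g_1$ real-valued & $k^{-1/2}$ & \ref{ex:inf}\\
\eqref{R3}, $i=2$ & growth, $g_2$ real-valued, $\hat x=x^*$ & $k^{-1/2}$ & \ref{ex:middle}, \ref{ex:inf}\\
\eqref{R4} & growth & $k^{-1/2}$ & \ref{ex:const}
\end{tabular}
\caption{The rates proved here, and the examples that limit them.}
\label{tab}
\end{table}

\subsection{Related Work}

The algorithm extends BiG-SAM, due to Sabach and Shtern \cite{SS}, which is an instance of the viscosity iteration studied by Xu \cite{Xu}. The rate analyses in \cite{SS} and \cite{SKM} follow one route. They subtract two consecutive updates, solve the resulting recursion with a dedicated lemma on sequences, deduce a bound on the fixed-point residual, and convert that bound into function values.

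We bypass this chain by applying the proximal-gradient inequality at a convex combination of $z^k$ and a minimizer. Test points of this kind appear in Nesterov's analysis of the composite gradient method \cite{Nes}, and the resulting recursion is familiar from the Frank--Wolfe method \cite{Jaggi}. Our observation is that the weight should be the algorithm's own averaging weight, because $z^k$ then cancels.

Under quadratic growth, we use the contraction of the distance to the solution set, shown for projected gradient steps by Necoara, Nesterov and Glineur \cite{NNG}. We insert it into the standard squared-distance recursion for viscosity methods, which is also used in \cite{Xu,SKM,SKMc}. The closest precedent is by Barros, Behling, Guigues and Santos \cite[Theorems 3.4 and 3.5]{BBGS}. For Halpern's iteration under an error bound, they too estimate first the distance to the fixed-point set and then the distance to the limit.

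That the iterates converge to $\hat x$ rather than to $x^*$ is shown in \cite[Theorem 12]{SKMc}. That version also announces rates for the iterates in several regimes of step-sizes. We know its Section 3 only through the summary in its introduction, so our comparison of proofs is with \cite{SS,SKM}, and we claim no priority for the orders of convergence.

\subsection{Preliminaries}

For a non-empty closed convex set $C$, let $P_C$ be the projection onto $C$ and $d(\cdot,C)$ the distance to $C$, which is a convex function.

Let $\phi=f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, lower semi-continuous and convex. For $\tau\in(0,1/L]$, the point $x^+=\prox_{\tau g}(x-\tau\nabla f(x))$ is by definition the minimizer of
\[
m(p)=f(x)+\langle\nabla f(x),p-x\rangle+g(p)+\tfrac1{2\tau}\|p-x\|^2 .
\]
This function is $\frac1\tau$-strongly convex, and $\phi\le m\le\phi+\frac1{2\tau}\|\cdot-x\|^2$. Hence we have the proximal-gradient inequality \cite[Lemma 2.3]{BT}:
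\begin{equation}\label{pg}
\phi(x^+)+\frac1{2\tau}\|x^+-p\|^2\le\phi(p)+\frac1{2\tau}\|x-p\|^2\qquad\forall x,p\in\RR^n .
\end{equation}
We also use two standard facts, recorded in \cite[Lemma 1 and Proposition 3]{SS}.
\begin{itemize}
\item The map $x\mapsto x^+$ is non-expansive, and its fixed points are the minimizers of $\phi$.
\item If $\omega$ is $\mu$-strongly convex with $L_\omega$-Lipschitz gradient and $0<u\le\frac2{L_\omega+\mu}$, then $I-u\nabla\omega$ is $r$-Lipschitz, where $r=\bigl(1-\frac{2u\mu L_\omega}{\mu+L_\omega}\bigr)^{1/2}<1$.
\end{itemize}

\section{Convergence Analysis for Trilevel Problems}

\subsection{Assumptions and the Algorithm}\label{sec:alg}

The standing hypotheses are those of \cite{SKM}.

\begin{assume}\label{as:standing}
For $i=1,2$, the function $f_i:\RR^n\to\RR$ is convex with $L_{f_i}$-Lipschitz gradient, and $g_i:\RR^n\to(-\infty,+\infty]$ is proper, lower semi-continuous and convex. The minima defining $Y^*$ and $X^*$ are finite and attained. The function $\omega$ is $\mu$-strongly convex with $L_\omega$-Lipschitz gradient.
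\end{assume}

Fix $s\in(0,1/L_{f_1}]$, $t\in(0,1/L_{f_2}]$, and $u,r$ as above. (The ranges of $s$ and $t$ are interchanged in \cite{SKM} and corrected in \cite{SKMc}.) Put $\gamma=1-r$ and
\begin{gather*}
S(x)=x-u\nabla\omega(x),\\
T(x)=\prox_{tg_2}(x-t\nabla f_2(x)),\qquad W(x)=\prox_{sg_1}(x-s\nabla f_1(x)).
\end{gather*}
The step-sizes of the published theorem are
\[
\alpha_k=\min\Bigl\{\frac2{\gamma k},1\Bigr\},\qquad
\beta_k=\frac{\alpha_k-\alpha_{k+1}}{2(2-\alpha_k)} .
\]
Write $b_k=(1-\alpha_k)\beta_k$ and $\lambda_k=\alpha_k+b_k$. From any $x^0\in\RR^n$, the algorithm computes, for $k\ge1$,
\begin{equation}\label{alg}
\begin{gathered}
v^k=S(x^{k-1}),\qquad y^k=T(x^{k-1}),\qquad z^k=W(x^{k-1}),\\
x^k=\alpha_kv^k+b_ky^k+(1-\lambda_k)z^k .
\end{gathered}
\end{equation}
Since $\frac k{k+1}\alpha_k\le\alpha_{k+1}\le\alpha_k$, the weights satisfy
\begin{equation}\label{weights}
0\le b_k\le\frac{\alpha_k}{2k},\qquad \frac2{k+1}\le\lambda_k\le\min\Bigl\{\frac3{\gamma k},1\Bigr\}.
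\end{equation}

Assumption \ref{as:standing} is always in force. The next one is used only where stated.

\begin{assume}[Quadratic growth]\label{as:growth}
There are $\eta>0$ and a set $\Omega$ containing all $x^k$ and $z^k$ such that
\[
\phi_1(x)\ge\phi_1^*+\frac\eta2\,d(x,Y^*)^2\qquad\forall x\in\Omega .
\]
\end{assume}

\begin{rem}\label{rem:growth}
Each of the two regularity conditions in \cite{SKM} implies Assumption \ref{as:growth}. The first, \cite[Assumption 11]{SKM}, is
\begin{equation}\label{theirs}
\phi_1(x)\ge\phi_1^*+\frac\eta2\,d(x,X^*)^2\qquad\forall x\in\Omega\setminus Y^* .
\end{equation}
Here $\Omega$ is a ball, which we take to contain the iterates, as the proofs in \cite{SKM} do. The implication holds because $X^*\subseteq Y^*$. The second is bounded linear regularity: on each ball, $d(x,Y^*)\le\theta\|x-W(x)\|$ for some $\theta>0$. Inequality \eqref{pg} with $p=x$ then gives $\eta=1/(s\theta^2)$ on the ball of Lemma \ref{lem:ball}; compare \cite{DL}.
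\end{rem}

\subsection{Properties of the iterates}

Set $C_S=\|S(\hat x)-\hat x\|$, $C_T=\|T(\hat x)-\hat x\|$ and
\[
R=\max\Bigl\{\|x^0-\hat x\|,\ \frac{C_S+C_T}\gamma\Bigr\},
\]
and let $\cB$ be the closed ball with centre $\hat x$ and radius $R$. We merge the two upper layers into the point $w^k=(\alpha_kv^k+b_ky^k)/\lambda_k$, so that
\begin{equation}\label{split}
x^k=(1-\lambda_k)z^k+\lambda_kw^k .
\end{equation}

\begin{lem}\label{lem:ball}
The points $x^k$, $z^k$ and $w^k$ all lie in $\cB$.
\end{lem}

\begin{proof}
We have $x^0\in\cB$. If $x^{k-1}\in\cB$, then $z^k\in\cB$, because $W$ is non-expansive and fixes $\hat x$. Since $b_k\le\alpha_k$ and $C_S+C_T\le(1-r)R$,
\[
\lambda_k\|w^k-\hat x\|\le\alpha_k(rR+C_S)+b_k(R+C_T)\le\lambda_kR .
\]
Thus $w^k\in\cB$, and $x^k\in\cB$ by \eqref{split}.
\end{proof}

\section{Convergence Rate Analysis for Trilevel Problems}

Throughout this section,
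\[
\Delta_k=\phi_1(z^k)-\phi_1^*,\qquad d_k=d(x^k,Y^*),\qquad \rho_k=\|x^k-\hat x\| .
\]
Under Assumption \ref{as:growth} we also put
\[
q=\frac1{\sqrt{1+s\eta}},\qquad D=\frac{3R}{\gamma(1-q)^2}.
\]

\subsection{Technical lemmas}

These two lemmas are needed only for the rates under quadratic growth.

\begin{lem}\label{lem:dist}
Under Assumption \ref{as:growth}, $d_k\le D/k$ and $2s\Delta_{k+1}\le d_k^2$ for all $k\ge1$.
\end{lem}

\begin{proof}
Inequality \eqref{pg} for $\phi_1$, with $x=x^{k-1}$ and $p=P_{Y^*}(x^{k-1})$, gives
\[
2s\Delta_k+d(z^k,Y^*)^2\le d_{k-1}^2 .
\]
This contains the second claim. With Assumption \ref{as:growth} it also gives $d(z^k,Y^*)\le qd_{k-1}$. By \eqref{split}, convexity of the distance and Lemma \ref{lem:ball},
\[
d_k\le(1-\lambda_k)\,q\,d_{k-1}+\lambda_kR .
\]
Now $\lambda_1=1$, and $k\le(j+1)(k-j)$ for $0\le j<k$. Hence, by \eqref{weights},
\[
d_k\le R\sum_{j=0}^{k-1}q^j\lambda_{k-j}\le\frac{3R}{\gamma k}\sum_{j=0}^\infty(j+1)q^j=\frac Dk .\qedhere
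\]
\end{proof}

\begin{lem}\label{lem:iter}
Under Assumption \ref{as:growth}, $\rho_k^2\le4RD/k$ for all $k\ge1$.
\end{lem}

\begin{proof}
For $k\le2/\gamma$ this follows from $\rho_k\le R$. Let $k>2/\gamma$, so that $\gamma\alpha_k=2/k$. The $k$-th update in \eqref{alg} is then a $(1-2/k)$-Lipschitz map. It sends $x^{k-1}$ to $x^k$ and $\hat x$ to $\hat x+e$, where
\[
e=\alpha_k(S(\hat x)-\hat x)+b_k(T(\hat x)-\hat x).
\]
Thus $\|x^k-\hat x-e\|\le(1-2/k)\rho_{k-1}$, and squaring gives
\begin{equation}\label{rec}
\rho_k^2\le(1-2/k)^2\rho_{k-1}^2+2\langle e,x^k-\hat x\rangle .
\end{equation}
Since $\hat x$ minimizes $\omega$ over $Y^*$, we have $\langle S(\hat x)-\hat x,P_{Y^*}(x^k)-\hat x\rangle\le0$. Using Lemma \ref{lem:dist}, \eqref{weights} and $R\le D$, we obtain
\[
\langle e,x^k-\hat x\rangle\le\alpha_kC_Sd_k+b_kC_TR\le\alpha_k(C_S+C_T)\frac Dk\le\frac{2RD}{k^2}.
\]
Therefore $k^2\rho_k^2\le(k-1)^2\rho_{k-1}^2+4RD$, and $k^2\rho_k^2\le4RDk$ follows by induction.
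\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:standing} hold, let $x^k,y^k,z^k$ be generated by \eqref{alg}, and let $k\ge1$.
\begin{enumerate}
\item[(a)] With no further assumption,
\[
\phi_1(z^{k+1})-\phi_1(x^*)\le\frac{3R^2}{s(1-r)(k+1)} .
\]
\item[(b)] Under Assumption \ref{as:growth},
\begin{align}
\phi_1(z^{k+1})-\phi_1(x^*)&\le\frac{D^2}{2sk^2},\label{b1}\\
\phi_2(y^{k+1})&\le\phi_2(\hat x)+\frac{2RD}{tk},\label{b2}\\
|h(x^k)-h(\hat x)|&\le2\Lambda\sqrt{\frac{RD}k},\label{b3}
\end{align}
where $h$ is any of $\phi_1,\phi_2,\omega$ that is $\Lambda$-Lipschitz on $\cB$. Consequently, \eqref{R1}--\eqref{R4} hold with suitable constants under the hypotheses listed in Table \ref{tab}.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Apply \eqref{pg} to $\phi_1$ with
\[
x=x^k,\qquad p=(1-\lambda_k)z^k+\lambda_k\hat x .
\]
By \eqref{split}, $x-p=\lambda_k(w^k-\hat x)$, which has norm at most $\lambda_kR$. Convexity of $\phi_1$ therefore gives
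\begin{equation}\label{fw}
\Delta_{k+1}\le(1-\lambda_k)\Delta_k+\frac{\lambda_k^2R^2}{2s}.
\end{equation}
Let $K=3R^2/(s\gamma)$. Inequality \eqref{pg} with $x=x^0$ and $p=\hat x$ gives $\Delta_1\le K$. If $\Delta_k\le K/k$, then \eqref{fw} and \eqref{weights} yield
\[
\Delta_{k+1}\le(1-\lambda_k)\frac Kk+\frac{\lambda_k}2\,\frac Kk=\Bigl(1-\frac{\lambda_k}2\Bigr)\frac Kk\le\frac K{k+1}.
\]

(b) Lemma \ref{lem:dist} gives \eqref{b1}. Inequality \eqref{pg} for $\phi_2$, with $x=x^k$ and $p=\hat x$, gives $\phi_2(y^{k+1})\le\phi_2(\hat x)+\rho_k^2/(2t)$. Also $|h(x^k)-h(\hat x)|\le\Lambda\rho_k$. So \eqref{b2} and \eqref{b3} follow from Lemma \ref{lem:iter}.

For the last assertion, recall that $\phi_1(\hat x)=\phi_1(x^*)$ and $\omega(\hat x)\le\omega(x^*)$. The function $\omega$ is Lipschitz on $\cB$ with $\Lambda=\|\nabla\omega(\hat x)\|+L_\omega R$. If $g_i$ is real-valued, then $\phi_i$ is a finite convex function on $\RR^n$, and hence is Lipschitz on $\cB$.
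\end{proof}

\begin{rem}
Part (a) uses only \eqref{pg}, \eqref{weights} and Lemma \ref{lem:ball}. It therefore needs no regularity of the weights from one step to the next, and any point of $Y^*$ may replace $\hat x$ in the definition of $R$.

For BiG-SAM one has $b_k=0$, so $C_T$ can be omitted and $\lambda_k\le2/(\gamma k)$. The same proof then gives $K=2R^2/(s\gamma)$. The constant in \cite[Theorem 1]{SS} is larger by the factor $\lfloor2/\gamma\rfloor+2$.
\end{rem}

\begin{rem}
The proof in \cite{SKM} uses a recursion like \eqref{rec}, centred at $x^*$, but omits the inner product with $S(x^*)-x^*$. Controlling that term is what requires both the centre $\hat x$ and the growth condition.
\end{rem}

Under the growth condition of \cite{SKM} itself, we can say exactly when the four published rates are valid for real-valued objectives.

\begin{cor}
Let \eqref{theirs} hold, let $g_1,g_2$ be real-valued, and let $x_\omega$ minimize $\omega$ over $\RR^n$. Then \eqref{R1}--\eqref{R4} all hold, with some constants, if and only if $x_\omega\notin Y^*\setminus X^*$.
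\end{cor}

\begin{proof}
By Remark \ref{rem:growth} and Lemma \ref{lem:iter}, $x^k\to\hat x$. So \eqref{R3} with $i=2$ forces $\hat x\in X^*$. Conversely, $\hat x\in X^*$ gives all four rates by Theorem \ref{thm:main}. If $x_\omega\in Y^*$, then $\hat x=x_\omega$ and the claim follows.

Otherwise $\nabla\omega(\hat x)\ne0$, and we must show that $\hat x\in X^*$. If $x^{k-1}\in Y^*$ for all large $k$, then $z^k=x^{k-1}$ and
\[
x^k-x^{k-1}=-\alpha_k\bigl(u\nabla\omega(\hat x)+o(1)\bigr).
\]
As $\sum\alpha_k=\infty$, this contradicts boundedness. Hence \eqref{theirs} applies to infinitely many $x^k$. Since $\phi_1(x^k)\to\phi_1^*$, we get $d(\hat x,X^*)=0$, and $X^*$ is closed.
\end{proof}

\subsection{Examples}

In all examples, $f_1=f_2=0$, $s=t=1$, and $u$ is any admissible step-size. In the first three, $n=1$, $\omega(x)=\frac12(x-1)^2$ and $x^0=1$, so that $S(x)=(1-u)x+u$ with $0<u\le1$.

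\begin{example}[The hypothesis $\hat x=x^*$]\label{ex:middle}
Let $g_1=0$ and $g_2(x)=\frac12x^2$. Then $Y^*=\RR$, $x^*=0$, $\hat x=1$ and $T(x)=x/2$. Condition \eqref{theirs} holds vacuously. By Lemma \ref{lem:iter}, $x^k\to1$ and $y^k\to\frac12$. The left-hand side of \eqref{R2} tends to $\frac18$, and that of \eqref{R3} with $i=2$ tends to $\frac12$. This is the failure identified in \cite{SKMc}.
\end{example}

\begin{example}[Real values]\label{ex:inf}
Let $g_1=g_2$ be the indicator function of $\{0\}$. Then \eqref{theirs} holds and $\hat x=x^*=0$. But $x^k=\alpha_kS(x^{k-1})>0$, so the left-hand side of \eqref{R3} is $+\infty$ for both $i$ and every $k$.
\end{example}

\begin{example}[Growth and the exponents]\label{ex:power}
Let $g_1(x)=|x|^m/m$ with $m\ge2$, and let $g_2=0$. Then $\hat x=x^*=0$, the iterates stay in $[0,1]$, and $x^{k-1}=z^k+(z^k)^{m-1}$. Hence
\[
x^k-x^{k-1}=u\alpha_k(1-x^{k-1})-(1-\lambda_k)(z^k)^{m-1}.
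\]
Suppose that $\Delta_k=\cO(k^{-a})$ for some $a>m/(m-1)$. Then $\sum(z^k)^{m-1}<\infty$ and $x^k\to0$. Summing the identity gives $x^k\to+\infty$, a contradiction.

The case $m=4$ shows that \eqref{R1} fails without growth, whatever the constant. The case $m=2$ shows that the exponent $2$ in \eqref{b1} is best possible. Large $m$ shows the same for the exponent $1$ in part (a).
\end{example}

\begin{example}[The constants]\label{ex:const}
Let $n=2$, $\omega(x)=\frac12(x_1^2+2x_2^2)$, $x^0=0$, $g_2=0$, and
\[
g_1(x)=\varepsilon\max\{3-x_1-x_2,\,0\},\qquad 0<\varepsilon<1 .
\]
Then $X^*=Y^*=\{x:x_1+x_2\ge3\}$ and $\hat x=x^*=(2,1)$. Condition \eqref{theirs} holds on $\cB$, with $\eta$ depending on $\varepsilon$. The quantities $r,C_S,C_T,R$ do not depend on $\varepsilon$, so the published constants $c_1,c_4$ stay bounded as $\varepsilon\to0$.

We have $W(x)=x+\varepsilon(1,1)$ whenever $x_1+x_2+2\varepsilon\le3$. Define, independently of $\varepsilon$,
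\[
\xi^0=0,\qquad \xi_i^k=(1-iu\alpha_k)\,\xi_i^{k-1}+1-\lambda_k\qquad(i=1,2).
\]
With $c=2u/\gamma$, the errors $E_i^k=\xi_i^k-k/(1+ic)$ satisfy $E_i^k=(1-ic/k)E_i^{k-1}+\cO(1/k)$ for large $k$. Thus
\[
\xi_i^k=\frac k{1+ic}+\cO(\log k).
\]
Let $M$ be the first index with $\varepsilon(\xi_1^M+\xi_2^M+2)>3$. By induction, $x^k=\varepsilon\xi^k$ for $k\le M$. As $\varepsilon\to0$, the product $\varepsilon M$ has a finite positive limit, and $x^M$ tends to the point $\bar x$ with
\[
\bar x_1+\bar x_2=3,\qquad \frac{\bar x_1}{\bar x_2}=\frac{1+2c}{1+c}\ne2 .
\]
So $\bar x\in Y^*\setminus\{x^*\}$, and $\omega(x^M)-\omega(x^*)$ has a positive limit although $M\to\infty$. Moreover, at $k=\lfloor M/2\rfloor$ we have $\Delta_{k+1}=(\frac32+o(1))\varepsilon$, which is of order $1/k$.

Hence \eqref{R1} and \eqref{R4} both fail with the published constants, even though every hypothesis in Table \ref{tab} holds. Valid constants must depend on the growth of $\phi_1$, as $D$ does.
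\end{example}

\section{An Extension to Multilevel Problems}

Consider $N\ge2$ composite layers $\phi_i=f_i+g_i$ as in Assumption \ref{as:standing}. Put $X_0^*=\RR^n$ and $X_i^*=\argmin_{X_{i-1}^*}\phi_i$, suppose that these minima are finite and attained, and let $x^*$ minimize $\omega$ over $X_N^*$. Let $T_i$ be the proximal-gradient map of $\phi_i$ with step-size $t_i\in(0,1/L_{f_i}]$. Split $b_k=\sum_{i=2}^Nb_k^{(i)}$ into non-negative parts in any way, and iterate
\[
x^k=\alpha_kS(x^{k-1})+\sum_{i=2}^Nb_k^{(i)}T_i(x^{k-1})+(1-\lambda_k)T_1(x^{k-1}).
\]
We keep the earlier notation, with $Y^*=X_1^*$, $W=T_1$, $s=t_1$ and $C_T=\max_{i\ge2}\|T_i(\hat x)-\hat x\|$.

\begin{thm}
Theorem \ref{thm:main}(a) holds for this iteration. Under Assumption \ref{as:growth}, so does \eqref{b1}, and
\[
\phi_i(T_i(x^k))\le\phi_i(\hat x)+\frac{2RD}{t_ik}\qquad(2\le i\le N,\ k\ge1).
\]
Under the same assumption, \eqref{b3} holds for each of $\phi_1,\dots,\phi_N,\omega$ that is $\Lambda$-Lipschitz on $\cB$.
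\end{thm}

\begin{proof}
Step $k$ has the form \eqref{alg}, with $T$ replaced by a convex combination of $T_2,\dots,T_N$. That map is non-expansive and moves $\hat x$ by at most $C_T$. Lemmas \ref{lem:ball}--\ref{lem:iter} and the proof of part (a) use nothing else about $T$, and they never compare the maps used at different steps. The displayed bound follows from Lemma \ref{lem:iter} and from \eqref{pg} for $\phi_i$ with $x=x^k$ and $p=\hat x$.
\end{proof}

\section{Conclusion}

The rates follow from the proximal-gradient inequality at three test points. The point $(1-\lambda_k)z^k+\lambda_k\hat x$ gives the unconditional $\cO(1/k)$ rate. Under quadratic growth, the point $P_{Y^*}(x^k)$ gives the $\cO(k^{-2})$ rate and controls the iterates, and the point $\hat x$ transfers that control to the middle layer. With the step-sizes of the published theorem, the algorithm solves \eqref{prob} only when $\hat x\in X^*$. Step-sizes for which the middle layer does affect the limit are studied in \cite{SKMc} and are not treated here.

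\end{document}
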